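# EFFICIENT MAXIMUM SMOOTHED LIKELIHOOD IN HIGH DIMENSION, BEYOND LOCAL ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under local asymptotic normality, the choice of smoother applied to a log likelihood does not matter to first order. We study i.i.d. models whose log likelihood need not be close to a quadratic. The dimension $d$ grows with $n/d\to\infty$, single observations are negligible, and the local Kullback–Leibler divergence is a sum of Bernstein functions of high rank quadratic forms. When an explicit variational problem has a well conditioned, well separated solution $\Sigma$, this matrix replaces the inverse information in the asymptotic minimax bound. Under a tail condition, the bound is attained in probability by the global maximizer of the log likelihood smoothed on the scale $\Sigma$. In isotropic non-quadratic models, subject to a condition on the roots of the variational equation, every other bandwidth is strictly inefficient. For regression with Gaussian covariates and error density proportional to $\exp(-|x|^\alpha)$, $0<\alpha<1/2$, we find the exact factor by which smoothing improves on maximum likelihood.

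*Key words and phrases:* Asymptotic efficiency, cusp, high dimension, maximum smoothed likelihood estimation, posterior mean, spin glass.

## 1. Introduction

The maximum smoothed likelihood estimator (MSLE) goes back to Daniels (1961), and simulations by Barnett (1966) showed that it can improve on the maximum likelihood estimator (MLE). Ionides (2005) proposed smoothing on the scale of the estimation error itself. He proved that a wide class of such estimators is efficient under local asymptotic normality (LAN), reported gains over the MLE for multimodal and non-smooth likelihoods, and noted an analogy with the posterior mean.

LAN, however, says that the irregular features of the likelihood vanish on the scale of the error. The case for smoothing is strongest when they persist, as they do for a density with a sharp cusp (Prakasa Rao (1968)). In such problems the classical efficient procedures are Bayes estimators (Ibragimov and Has'minskii (1981)), whose risks are rarely known explicitly. One would like to know whether an MSLE can still be efficient, and how much smoothing is then required.

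We answer both questions for a class of high dimensional models described by their Kullback–Leibler divergence. The efficiency bound is a matrix $\Sigma$ solving a variational problem. The MSLE attains it when the smoothing kernel has that same scale $\Sigma$, and it then agrees with the posterior mean to first order. No derivatives or concavity of the log likelihood are assumed, and no preliminary estimator is needed.

The closest statistical results concern regression with $n/d$ fixed. Bean, Bickel, El Karoui and Yu (2013) found the optimal M-estimator for log-concave errors. Advani and Ganguli (2016) argued heuristically that it is a nonlinearly smoothed likelihood estimator attaining the Bayes risk. Barbier, Krzakala, Macris, Miolane and Zdeborová (2019) established the Bayes risk for generalized linear models. Vilucchio, Dandi, Pirio Rossignol, Gerbelot and Krzakala (2025) treat weakly convex losses under a stability hypothesis. Our theorem needs no regression structure.

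A second source is spin glass theory, where the posterior mean is sought by optimizing the free energy of Thouless, Anderson and Palmer (1977). This has been justified for particular Gaussian models by Fan, Mei and Montanari (2021), Celentano, Fan and Mei (2023), and Huang, Montanari and Pham (2024). Fyodorov (2019) studied unsmoothed least squares in a related spherical model by the replica method. We borrow several techniques from this literature and identify them where they are used.

Section 2 defines the models and smoothers, and Section 3 constructs the efficient scale. Section 4 gives an example with a smooth but oscillating likelihood. Section 5 proves the main theorem. Section 6 treats other bandwidths and the MLE, and Section 7 applies the results to a non-smooth likelihood. Section 8 discusses their limits.

## 2. A Class of Models and Smoothers

All limits are taken as $d\to\infty$ with $n/d\to\infty$, and dependence on $d$ is suppressed. We observe $n$ i.i.d. variables with a positive, jointly measurable density $p_\theta$, $\theta\in\mathbb R^d$. Write $\ell$ for the log likelihood, $\Lambda(t,\theta)=\ell(t)-\ell(\theta)$, and $\lambda(t,\theta)$ for the contribution of one observation to $\Lambda(t,\theta)$. The parameter is scaled so that errors are of order one in each coordinate.

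Put $B_M=\{t:|t|\le M\sqrt d\}$ and $\langle A,S\rangle=\operatorname{tr}(AS)/d$. The volume of $B_M$ satisfies $\log|B_M|=(d/2)\log(2\pi eM^2)+o(d)$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. Positive constants $c$ and $C$ do not depend on $d$ and may change from line to line.

A *Bernstein function* here is a finite function $D(r)=ar+\int_0^\infty(1-e^{-xr})\nu(dx)$ on $[0,\infty)$, with $a\ge0$ and $\nu$ a positive measure. It is concave and nondecreasing. Examples are $r^H$ for $0<H\le1$.

**Definition 1.** A *local divergence* is a function
$$\gamma(u)=d\,\Gamma(uu^T),\qquad \Gamma(S)=\sum_{j=1}^kD_j(\langle A_j,S\rangle),\tag{1}$$
where $D_1,\dots,D_k$ are fixed Bernstein functions, and $A_j\succeq0$ satisfies $\|A_j\|\le C$ and $\operatorname{tr}A_j\ge cd$.

We use the following conditions. The first two are to hold uniformly over $t,\theta\in B_M$, for all fixed $M$ and $b$.

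(M1). $-2E_\theta\Lambda(t,\theta)=\gamma(t-\theta)+o(d)$ for a local divergence $\gamma$.

(M2). $nE_\theta\{|\lambda(t,\theta)|^3e^{b|\lambda(t,\theta)|}\}=o(d)$.

(M3). For large $d$ and all $t\ne\theta$, $E_\theta e^{\Lambda(t,\theta)/2}\le(Cd/|t-\theta|^2)^d$.

The analogue of LAN is the case $\gamma(u)=u^TKu$. Condition (M2) makes single observations negligible, and (M3) serves only to exclude distant maxima.

**Definition 2.** Let $cI\preceq S\preceq CI$. A *smoother of scale $S$* maps a function $g$ to $\bar g(m)=E_Ug(m+U)$, where the random vector $U$ satisfies

(S1). $U\in B_C$, $\|EUU^T\|\le C$, and $U$ has a density bounded by $C^d$;

(S2). $\langle A_j,UU^T-S\rangle\to0$ in probability for each $j$.

An *MSLE of scale $S$* is an estimator that maximizes $\bar\ell$ over $\mathbb R^d$ to within $o(d)$, whenever the supremum is finite.

The basic example is the moving average, with $U$ uniform on the ellipsoid $S^{1/2}B_1$. Since $E_\theta e^{\Lambda(t,\theta)}=1$, the function $\bar\ell$ is almost surely well defined, with values in $[-\infty,\infty)$.

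If $U'$ is an independent copy of $U$ and $m\in B_M$, then $m^TA_jU/d$ and $U^TA_jU'/d$ have second moments $O(1/d)$. Hence, uniformly on $B_M$,
$$E\gamma(m+U)=d\,\Gamma(mm^T+S)+o(d),\qquad E\gamma(m+U-U')=d\,\Gamma(mm^T+2S)+o(d).\tag{2}$$

## 3. Constructing the Efficient Scale

For positive definite $S$, define
$$\Phi(S)=\frac1{2d}\log\det S-\frac14\Gamma(2S),\qquad J(S)=\sum_jD_j'(\langle A_j,S\rangle)A_j.\tag{3}$$
The map $J$ is nonincreasing in the semidefinite order. Concavity gives
$$\Gamma(R)\le\Gamma(S)+\langle J(S),R-S\rangle\qquad(R\succeq0).\tag{4}$$
We require $\Phi$ to have a well separated maximum.

(M4). $\Phi$ has a maximizer $\Sigma$ with $cI\preceq\Sigma\preceq CI$. For each $\eta>0$ there is a $\delta>0$ such that, for large $d$, $\|S-\Sigma\|_1\ge\eta d$ implies $\Phi(S)\le\Phi(\Sigma)-\delta$.

Differentiating $\Phi$ shows that
$$\Sigma^{-1}=J(2\Sigma).\tag{5}$$
In the quadratic case this is $\Sigma=K^{-1}$. In general (5) can have several roots, and $\Phi$ chooses among them.

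**Lemma 1.** *Condition* (M4) *holds in each of the following cases.*

(a) *$\gamma(u)=dD(|u|^2/d)$, and $2\log w-D(2w)$ has a unique maximizer $v$ and tends to $-\infty$ as $w\to\infty$. Then $\Sigma=vI$.*

(b) *$\sum_jA_j\succeq cI$, and each $rD_j'(r)$ increases strictly to infinity.*

**Proof.** Put $s=\operatorname{tr}S/d$. Pinsker's inequality, applied to the normalized eigenvalues, gives
$$\log s-d^{-1}\log\det S\ge\tfrac12\{\|S-sI\|_1/(ds)\}^2,\tag{6}$$
which proves (a).

In case (b), $D_j(r)/\log r\to\infty$ and $\max_j\langle A_j,S\rangle\ge cs$. Thus $\Phi(S)\ge\Phi(I)$ forces $s\le C$ and $\log\det S\ge-Cd$. A maximizer $\Sigma$ therefore exists, and (5) gives $\Sigma\preceq CI$. The proportion of its eigenvalues below $\epsilon$ is then $O(1/\log(1/\epsilon))$. Hence $\langle A_j,\Sigma\rangle\ge c$, and (5) gives $\Sigma\succeq cI$.

Change coordinates so that $\Sigma=I$. Put $a_j=\langle A_j,I\rangle$ and $x_j=\log(\langle A_j,S\rangle/a_j)$. Jensen's inequality gives $\langle A_j,\log S\rangle\le a_jx_j$. Since $I=\sum_jD_j'(2a_j)A_j$,
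$$4\{\Phi(I)-\Phi(S)\}\ge\sum_j\{D_j(2a_je^{x_j})-D_j(2a_j)-2a_jD_j'(2a_j)x_j\}.$$
Each $D_j(e^x)$ is strictly convex in $x$. If the left side tends to zero, then so does every $x_j$. It follows that $s\to1$ and $d^{-1}\log\det S\to0$, and (6) completes the proof. ∎

## 4. An Example: A Smooth but Oscillating Likelihood

Suppose we observe $x_i\sim N(0,I)$, a uniform phase $\phi_i$, and
$$y_i=(d/n)^{1/2}\{z_i+a\cos(\omega z_i+\phi_i)\}+\varepsilon_i,\qquad z_i=x_i^T\theta/\sqrt d.$$
Here $\varepsilon_i\sim N(0,1)$, the variables $x_i,\phi_i,\varepsilon_i$ are independent, and $a,\omega>0$ are known.

Let $\Delta$ be the change in the conditional mean of $y_i$ when $\theta$ is replaced by $t$. Let $u\sim N(0,r)$ be the change in $z_i$, where $r=|t-\theta|^2/d$. Then $\lambda=\varepsilon\Delta-\Delta^2/2$, and (M1) holds exactly with
$$\gamma(t-\theta)=dD(r),\qquad D(r)=r+a^2(1-e^{-\omega^2r/2}).$$
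The bound $|\lambda|\le C(d/n)^{1/2}(1+\varepsilon^2+u^2)$ gives (M2). Since $\Delta^2\ge(d/n)(u^2/2-4a^2)$, we have for $n\ge2d$
$$E_\theta e^{\Lambda/2}=(Ee^{-\Delta^2/8})^n\le e^{a^2d/2}\{1+dr/(8n)\}^{-n/2}\le e^{a^2d/2}(1+r/16)^{-d},$$
which gives (M3). Lemma 1(a) applies whenever the maximizer $v$ is unique.

For $a=2$ and $\omega=10$, the Fisher information is $201I$, whereas $v=1.00$ to the precision shown. Theorem 1 below shows that the best attainable squared error per coordinate is $v$, about 200 times the Cramér–Rao value, and that a moving average attains it.

## 5. Asymptotic Efficiency of Maximum Smoothed Likelihood Estimators

For $Q\succeq0$ with $\|Q\|\le C$, define the loss $L_Q(u)=u^TQu/d$.

**Theorem 1.** *Assume* (M1)–(M4), *and let $\hat\theta$ be an MSLE of scale $\Sigma$.*

(i) *For every $M$, $L_Q(\hat\theta-\theta)-\langle Q,\Sigma\rangle\to0$ in $P_\theta$-probability, uniformly over $\theta\in B_M$.*

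*Moreover, for each $\eta>0$ and all sufficiently large $M$, the following hold when $\theta$ is uniform on $\Sigma^{1/2}B_M$.*

(ii) *Every sequence of estimators $T$ satisfies $P\{L_Q(T-\theta)\le\langle Q,\Sigma\rangle-\eta\}\to0$.*

(iii) *The posterior mean $\theta^*$ satisfies $P\{|\hat\theta-\theta^*|^2>\eta d\}\to0$.*

We call an estimator *efficient* if it satisfies (i).

The proof has four steps. Lemma 2 replaces the log likelihood by a Gaussian field. Lemma 3 finds the distance between posterior draws. Lemma 4 evaluates the smoothed log likelihood at the average of many draws. Lemma 5 shows that no point with a different error reaches that value.

Throughout, $o_\epsilon(1)$ tends to zero with $\epsilon$, uniformly in $d$. The *variogram* of a field $X$ is $\operatorname{Var}\{X(s)-X(t)\}$. By Schoenberg's theorem there are centered Gaussian fields $X$ and $Y$, vanishing at the origin, with variograms $\gamma(s-t)$ and $\gamma_S(s-t)$, where
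$$\gamma_S(u)=d\{\Gamma(uu^T+2S)-\Gamma(2S)\}\le u^TJ(2S)u.$$
We take $X$ measurable and $Y$ continuous. For bounded Borel sets $F$, define
$$Z_\theta(F)=E\log\int_Fe^{X(t)-\gamma(t-\theta)/2}dt,\qquad G(F)=E\sup_{m\in F}\Big\{Y(m)-\frac d2\Gamma(mm^T+S)\Big\}.$$

We use Gaussian integration by parts as in Panchenko (2013, Chapter 1). Let $X_0,X_1$ be independent centered Gaussian fields with bounded variances and variograms $\gamma_0,\gamma_1$. For a finite measure $\mu$,
$$\frac{\partial}{\partial s}E\log\int e^{\sqrt sX_1+\sqrt{1-s}X_0}d\mu=\frac14E(\gamma_1-\gamma_0)(t^1,t^2),\tag{7}$$
where $t^1,t^2$ are independent draws from the normalized integrand.

**Lemma 2.** *Assume* (M1) *and* (M2), *and take a smoother of scale $S$. Uniformly over $\theta\in B_M$ and nonempty Borel sets $F\subset B_M$,*
$$\log\int_Fe^{\Lambda(t,\theta)}dt=Z_\theta(F)+o(d)\qquad(\text{if }|F|>0),\tag{8}$$
$$\sup_{m\in F}\bar\ell(\theta+m)-\ell(\theta)=G(F)+o(d),\tag{9}$$
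*with remainders measured in $L^1(P_\theta)$.*

**Proof.** *Variograms.* Let $\xi(t)=\Lambda(t,\theta)-E_\theta\Lambda(t,\theta)$ and $\zeta=\lambda(t,s)$. Expanding $E_se^\zeta=1$ and using (M1) and (M2) gives $nE_s\zeta^2=\gamma(t-s)+o(d)$. Since $E_\theta\zeta^2=E_s\{\zeta^2e^{\lambda(\theta,s)}\}$, Hölder's inequality and (M2) allow $E_s$ to be replaced by $E_\theta$. Also $n(E_\theta\zeta)^2=O(d^2/n)=o(d)$. Thus $\xi$ has variogram $\gamma(t-s)+o(d)$ on every $B_M$. By (2), the variogram of $\bar\xi$ at separation $u$ is
$$E\{\gamma(u+U-U')-\gamma(U-U')\}+o(d)=\gamma_S(u)+o(d).$$

*Gaussian replacement.* We use Lindeberg's method, as in Chatterjee (2006). By convexity, the i.i.d. summands of $\xi$ and $\bar\xi$ satisfy the bound in (M2). So do Gaussian fields with the same covariances, whose variances are $O(d/n)$. We claim that for fixed $b>0$, uniformly over finite nonzero measures $\mu$ on $B_M$,
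$$\log\int e^{b\xi}d\mu=E\log\int e^{bX}d\mu+o(d)\quad\text{in }L^1,\tag{10}$$
and likewise for $\bar\xi$ and $Y$.

Replace the summands by Gaussian ones in turn. Let $\zeta$ now denote the current summand, and let $\pi$ be the probability measure obtained by tilting $\mu$ with all the others. The first two derivatives of $s\mapsto\log\pi(e^{sb\zeta})$ at zero have expectations that depend on $\zeta$ only through its covariance. On $[0,1]$ the third derivative is bounded by
$$8b^3\pi(|\zeta|^3e^{b|\zeta|})\,\pi(e^{b|\zeta|})\le8b^3\pi(|\zeta|^3e^{2b|\zeta|}),$$
because increasing functions of $|\zeta|$ are positively correlated. As $\pi$ is independent of $\zeta$, the $n$ replacements change the expectation by $o(d)$. Formula (7) then corrects the variogram at a further cost $o(d)$. Finally $|\log\pi(e^{b\zeta})|\le b\,\pi(|\zeta|e^{b|\zeta|})$, so the Efron–Stein inequality bounds the variance of the left side of (10) by $O(d)$. This proves (10), and (8) follows with $b=1$.

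*Suprema.* The set $F$ contains an $\epsilon\sqrt d$-net with at most $(3M/\epsilon)^d$ points. On this net, $\max h$ and $b^{-1}\log\sum e^{bh}$ differ by at most $b^{-1}d\log(3M/\epsilon)$, for any function $h$. Using (2) and (10), and then letting $b\to\infty$, proves (9) for the net. Dudley's inequality shows that passing to the net changes $G$ by $d\,o_\epsilon(1)$. It remains to prove that
$$E\sup_{m,m'\in B_{2M},\ m-m'\in B_\epsilon}|\bar\xi(m)-\bar\xi(m')|\le d\,o_\epsilon(1)+o(d).\tag{11}$$

We use a change of measure of PAC-Bayes type (Catoni (2007)). Let $U_0$ be uniform on $B_\epsilon$ and independent of $U$. Let $\mu$ be the uniform law on $B_{2M+C}\times B_{2\epsilon}$. By (S1), the pair $(m+U,\,m'-m+U_0)$ has $\mu$-density at most $e^{Cd}$, with $C$ independent of $\epsilon$. Jensen's inequality gives
$$b\,E_{U,U_0}|\xi(m+U)-\xi(m'+U+U_0)|\le Cd+\log\int e^{b|\xi(s)-\xi(s+u)|}\mu(ds,du).$$
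The right side does not involve $m$ or $m'$. By (M2), $\log Ee^{\pm b\{\xi(s)-\xi(s+u)\}}\le b^2\gamma(u)/2+o(d)$, so its expectation is at most $Cd+b^2d\,o_\epsilon(1)+o(d)$. Apply this to the pairs $(m,m')$ and $(m',m')$, divide by $b$, and choose $b$ large and then $\epsilon$ small. This gives (11). ∎

For the rest of this section we change coordinates so that $\Sigma=I$, which preserves all the assumptions, and we take $S=I$. Then $J(2I)=I$, so $I$ is a combination of the $A_j$ with bounded nonnegative coefficients.

The *shell* in $B_M$ with center $u_0\in B_M$ and width $\epsilon$ is $F=\{u\in B_M:uu^T\in\mathcal C\}$, where
$$\mathcal C=\{R\succeq0:|\langle A,R-u_0u_0^T\rangle|\le\epsilon\text{ for }A=Q,A_1,\dots,A_k\}.$$
The set $\mathcal C$ is convex and compact, and it contains a positive definite matrix. Any subset of $B_M$ can be covered by shells centered at its own points, using a number of shells that is bounded in $d$.

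The *Gaussian experiment* associated with $\gamma$ (see Le Cam (1986)) consists of observing the field $X(\cdot)+\operatorname{Cov}\{X(\cdot),X(\theta)\}$. Its log likelihood is $X(t)-\gamma(t-\theta)/2$, up to a term free of $t$. It is equivalent to $n$ independent copies of the experiment for $\gamma/n$, so it satisfies (M1) and (M2).

**Lemma 3.** *Assume* (M1), (M2) *and* (M4). *Given $\eta>0$, the following holds for all large $M$. If $\theta$ is uniform on $B_M$ and $t$ is drawn from the posterior, then*
$$P\{|L_Q(t-\theta)-2\langle Q,I\rangle|>\eta\}\to0.$$

**Proof.** The two bounds below adapt those of Krzakala, Xu and Zdeborová (2016) and El Alaoui and Krzakala (2018) for spiked matrices. Put $\kappa=1+\frac12\log2\pi$.

*Total mass.* Consider the Gaussian experiment for $s\gamma(u)+(1-s)|u|^2$, and let $h(s)$ be the corresponding value of $Z_\theta(B_M)$, averaged over $\theta$. Put $\Delta(u)=\gamma(u)-|u|^2$. By (4), $\Delta\le d\{\Gamma(2I)-2\}$. The parameter $\theta$ and independent posterior draws $t^1,t^2$ are exchangeable, so (7) gives
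$$h'(s)=\tfrac14E\Delta(t^1-t^2)-\tfrac12E\Delta(t^1-\theta)=-\tfrac14E\Delta(t^1-\theta)\ge-\tfrac d4\{\Gamma(2I)-2\}.$$
The quantity $\log|B_M|-h(0)$ is the mutual information between $\theta$ and $\theta+N(0,I)$, which is at most $(d/2)\log(1+M^2)$. This bounds $h(1)$ from below.

Moving $\theta$ by an element of $B_\epsilon$ changes $Z_\theta(B_M)$ by $d\,o_\epsilon(1)$, and its total oscillation is $O(d)$. Concentration of measure on the ball (Ledoux (2001)) therefore gives $Z_\theta(B_M)=h(1)+o_p(d)$. Hence
$$Z_\theta(B_M)\ge d\{\kappa+\Phi(I)-\tfrac12M^{-2}\}-o_p(d).\tag{12}$$

*Mass of a shell.* Let $F$ be a shell in $B_{2M}$, and let $R$ maximize $\log\det$ on $\mathcal C$. The first-order condition gives $u^TR^{-1}u\le d$ on $F$. With $A=J(R)$, (4) gives $\gamma(u)\le u^TAu+d\,\Gamma(R)-\operatorname{tr}(AR)$ for all $u$. Use (7) to compare $X(u)$ with $z^TA^{1/2}u$, where $z\sim N(0,I)$:
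$$\begin{aligned}E\log\int_Fe^{X(u)}du&\le\tfrac14\{d\,\Gamma(R)-\operatorname{tr}(AR)\}+E\log\int_{\mathbb R^d}e^{z^TA^{1/2}u+d-u^TR^{-1}u}du\\&=\tfrac d4\Gamma(R)+d+\tfrac12\log\det(\pi R).\end{aligned}$$
On $F$ we have $\gamma=d\{\Gamma(R)+o_\epsilon(1)\}$. As $X$ has stationary increments,
$$Z_\theta(\theta+F)\le d\{\kappa+\Phi(R/2)+o_\epsilon(1)\}.\tag{13}$$

Cover $\{u\in B_{2M}:|L_Q(u)-2\langle Q,I\rangle|>\eta\}$ by shells centered in this set, with $\epsilon<\eta/2$. By (M4), each has $\Phi(R/2)\le\Phi(I)-\delta$, where $\delta>0$ does not depend on $M$ or $\epsilon$. Take $M^{-2}<\delta$ and then $\epsilon$ small. By (8), (12) and (13), each set $\theta+F$ has posterior mass at most $e^{-\delta d/4}$, with probability tending to one. ∎

Put $\tau=1-\Gamma(2I)/2$. The next lemma uses the average of many posterior draws, a device taken from Subag (2024).

**Lemma 4.** *Assume* (M4). *Given $\delta>0$, for all large $M$ we have $G(B_M)\ge d(\tau-\delta)-o(d)$.*

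**Proof.** Work in the Gaussian experiment, with $\theta$ uniform on $B_M$. Let $t^1,\dots,t^{N+1}$ be independent posterior draws, and let $m$ be the average of the first $N$. By (9),
$$G(B_{2M})\ge E\bar X(m)-\tfrac12E\bar\gamma(m-\theta)-o(d).$$
For fixed $s,t$, the covariance of $\bar X(s)$ and $X(t)$ is $K(s,t)=\{\bar\gamma(s)+\gamma(t)-\bar\gamma(s-t)\}/2$. Gaussian integration by parts and exchangeability give
$$E\bar X(m)=E\Big\{\sum_{l=1}^NK(m,t^l)-NK(m,t^{N+1})\Big\}=\frac N2E\{\bar\gamma(m-t^{N+1})-\bar\gamma(m-t^1)\}.$$

Apply Lemma 3 with $Q=A_j$ for each $j$, and put $a_j=\langle A_j,I\rangle$. With probability tending to one, every difference between two of $\theta,t^1,\dots,t^{N+1}$ has $L_{A_j}$ within $\eta$ of $2a_j$. For weights summing to zero,
$$L_A\Big(\sum_lw_lt^l\Big)=-\frac12\sum_{l,l'}w_lw_{l'}L_A(t^l-t^{l'}).$$
Hence, to within $2\eta$, $L_{A_j}$ equals $(1+1/N)a_j$ at $m-t^{N+1}$ and at $m-\theta$, and equals $(1-1/N)a_j$ at $m-t^1$. The exceptional event contributes $o(d)$, since $\bar\gamma=O(d)$ on $B_{2M}$. Writing $h(x)=\Gamma(xI)$ and using (2),
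$$\frac{G(B_{2M})}d\ge\frac N2\Big\{h\Big(2+\frac1N\Big)-h\Big(2-\frac1N\Big)\Big\}-\frac12h\Big(2+\frac1N\Big)-CN\eta-o(1),$$
with $C$ independent of $M$. Now $h'(2)=\langle J(2I),I\rangle=1$, and $h''$ is uniformly bounded on $[1,3]$. Choose $N$ large, then $\eta$ small, and then $M$ large. ∎

For a symmetric matrix $W$, let $W_+$ and $W_-$ be obtained by replacing each eigenvalue $w$ by $\max(w,1)$ and $\min(w,1)$ respectively. Then $W_++W_-=W+I$ and $W_+W_-=W$.

**Lemma 5.** *For each shell $F$ there is an $R\in\mathcal C$ such that, with $W=(R+I)/2$,*
$$G(F)/d\le\tau+\{\Phi(W_+)-\Phi(I)\}+2\{\Phi(W_-)-\Phi(I)\}+o_\epsilon(1).\tag{14}$$

**Proof.** Let $R$ maximize $\log\det(R+I)$ on $\mathcal C$. The first-order condition gives $m^TW^{-1}m\le\operatorname{tr}(2I-W^{-1})$ on $F$. Put
$$A=J(2W_+),\qquad K=I-A\succeq0,\qquad p=d\{\Gamma(2W_+)-\Gamma(2I)\}-2\operatorname{tr}\{A(W_+-I)\}.$$
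Applying (4) at $2I$ and at $2W_+$ gives
$$\gamma_I(u)\le|u|^2,\qquad\gamma_I(u)\le u^TAu+p.\tag{15}$$
In particular $p\ge0$. Let $q=\inf_Fm^TKm$. Since $K$ is a combination of the $A_j$ with bounded coefficients, $m^TKm\le q+C\epsilon d$ on $F$.

We next use a two-level comparison, which is a zero temperature form of the one-step bound of Guerra (2003). For $1\le l\le N$, take standard Gumbel variables $e_l$, standard normal variables $y_l$, and standard normal vectors $z,z_l$, all independent of each other and of $Y$. Compare the fields
$$e_l+Y(m)+\sqrt q\,y_l\qquad\text{and}\qquad e_l+m^T(A^{1/2}z+K^{1/2}z_l)+\sqrt{p/2}\,y_l,$$
indexed by $(l,m)$ with $m\in F$. Given the $e_l$, they have equal means. The second has the larger variogram: for equal $l$ this is the first inequality in (15), and for distinct $l$ it follows from the second and the definition of $q$. The Sudakov–Fernique inequality (Adler and Taylor (2007, Theorem 2.2.3)) therefore orders their expected suprema.

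For constants $x_l$ we have $E\max_l(e_l+x_l)=Ee_1+\log\sum_le^{x_l}$. Use this on both sides and subtract $\log N$. Apply Jensen's inequality given $z$ on the right, and let $N\to\infty$ on the left. With $h=A^{1/2}z+K^{1/2}z_1$, the result is
$$E\sup_FY+\frac q2\le\frac p4+E\log E\Big\{\exp\Big(\sup_Fm^Th\Big)\,\Big|\,z\Big\}.$$
Put $P=W^{-1}+K$. Then $m^Th\le(m^TPm+h^TP^{-1}h)/2$, and a Gaussian integral gives
$$E\{e^{h^TP^{-1}h/2}\mid z\}=\det(PW)^{1/2}\exp(z^TA^{1/2}WA^{1/2}z/2).$$
Consequently
$$E\sup_FY\le\tfrac p4+\tfrac12\{\operatorname{tr}(2I-W^{-1})+\log\det(PW)+\operatorname{tr}(AW)\}+C\epsilon d.$$

Now use $\log\det(PW)\le\operatorname{tr}(PW_--I)+\log\det W_+$. The terms containing $A$, including the one in $p$, cancel because $W_++W_-=W+I$. Each eigenvalue $w\ge1$ of $W$ then contributes $1+\frac12\log w$. Each eigenvalue $w<1$ contributes $1+\frac12(w-1/w)\le1+\log w$. Thus
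$$E\sup_FY\le d+\tfrac12\log\det W_++\log\det W_-+\tfrac d4\{\Gamma(2W_+)-\Gamma(2I)\}+C\epsilon d.$$

On $F$ we have $\Gamma(mm^T+I)=\Gamma(2W)+o_\epsilon(1)$. Both $W$ and $I$ lie between $W_-$ and $W_+$, and the two pairs have the same sum. Concavity of each $D_j$ therefore gives
$$\Gamma(2W)\ge\Gamma(2W_+)+\Gamma(2W_-)-\Gamma(2I).$$
Combining the last two displays, and using $\Phi(I)=-\Gamma(2I)/4$, proves (14). ∎

**Proof of Theorem 1.** (i) For $m\notin B_{M'+C}$, Jensen's inequality and (S1) give
$$e^{\{\bar\ell(\theta+m)-\ell(\theta)\}/2}\le C^d\int_{u\notin B_{M'}}e^{\Lambda(\theta+u,\theta)/2}du.$$
By (M3), the right side has expectation at most $(C/M')^d$. Also $\bar\ell(\theta)-\ell(\theta)=-d\,\Gamma(I)/2+o_p(d)$ by (9). Hence for large $M'$, $\hat\theta-\theta\in B_{M'}$ with probability tending to one.

Cover $\{m\in B_{M'}:|L_Q(m)-\langle Q,I\rangle|>\eta\}$ by shells centered in this set, with $\epsilon<\eta/2$. For each of them, the matrix $W$ in Lemma 5 satisfies
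$$\|W_+-I\|_1+\|W_--I\|_1=\|W-I\|_1\ge c\eta d.$$
By (M4), there is a $\delta>0$, independent of $M'$, such that $G(F)\le d(\tau-2\delta)$ for all these shells once $\epsilon$ is small. By Lemma 4, $G(B_{M'})\ge d(\tau-\delta)-o(d)$ for large $M'$. By (9), the probability that $\hat\theta-\theta$ lies in one of the shells tends to zero, uniformly over $\theta\in B_M$.

(ii) Put $a=\langle Q,I\rangle$, and let $\pi$ be the posterior probability of $\{t:L_Q(T-t)\le a-\eta\}$. For $N$ independent posterior draws, Lemma 3 gives, with probability tending to one,
$$\frac1N\sum_lL_Q(T-t^l)\ge\frac1{2N^2}\sum_{l,l'}L_Q(t^l-t^{l'})\ge\Big(1-\frac1N\Big)\Big(a-\frac\eta2\Big).$$
For large fixed $N$, the right side exceeds $a-\eta$. Thus $E\pi^N\to0$, and so $E\pi\to0$.

(iii) We have
$$|\hat\theta-\theta^*|^2=E(|\hat\theta-t^1|^2\mid\text{data})-\tfrac12E(|t^1-t^2|^2\mid\text{data}).$$
The pairs $(t^1,\text{data})$ and $(\theta,\text{data})$ have the same law. By (i), and boundedness on the event $\hat\theta\in B_{M+2}$, the first term is $d+o_p(d)$. By Lemma 3, the subtracted term is at least $d(1-\eta/2)-o_p(d)$. ∎

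## 6. Other Bandwidths and the MLE

When $\gamma$ is quadratic, changing $S$ changes $G$ only by a constant, so the proof of Theorem 1(i) applies to every scale. This parallels the equivalence theorem of Ionides (2005). We now show that the equivalence fails beyond the quadratic case.

Suppose that $\gamma(u)=dD(|u|^2/d)$ with $D\ne0$. For $s>0$ let $\hat\theta_s$ be an MSLE of scale $sI$, and let $\hat\theta_0$ be an MLE. The MLE is sensitive to fine detail of the likelihood, so it requires a further condition.

(M5). $D(r)=O(r^a)$ at zero for some $a>0$, and $\ell$ is continuous. For each $M$, uniformly over $\theta\in B_M$,
$$E_\theta\sup_{t,t'\in B_M,\ t-t'\in B_\epsilon}|\ell(t)-\ell(t')|\le d\,o_\epsilon(1)+o(d).$$

Define
$$\psi_s(\rho)=\inf_{0\le x<\rho}\frac{D'(2s+2x)}{\rho-x},\qquad\rho_s=\inf\{\rho>0:\psi_s(\rho)\le D'(\rho+s)^2\}.$$

**Theorem 2.** *Assume* (M1) *and* (M2), *and also* (M5) *if $s=0$. Limits are uniform over $\theta\in B_M$.*

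(i) *For $\rho<\rho_s$, $P_\theta\{|\hat\theta_s-\theta|^2\le\rho d\}\to0$.*

(ii) *In the setting of Lemma* 1(a), *suppose that $D$ is not linear and that $v$ is the smallest root of $wD'(2w)=1$. Then $\rho_s>v$ for every $s\ne v$, so $\hat\theta_s$ is not efficient.*

(iii) *If $D(r)=r^H$ with $0<H<1$, and $|\hat\theta_0-\theta|^2=O_p(d)$, then $|\hat\theta_0-\theta|^2/d\to\rho_0$ in probability. Here*
$$v=\frac12\Big(\frac2H\Big)^{1/H},\qquad\frac{\rho_0}v=\Big\{\frac{(2-H)^{2-H}}{(4-4H)^{1-H}}\Big\}^{1/H}.\tag{16}$$

We use Theorem 1 of Chen and Sen (2017), in the following form. Suppose a centered Gaussian field on a sphere in $\mathbb R^d$ has covariance $d\,\Xi(q)$ at points whose angle has cosine $q$, where $\Xi(q)=\sum_{p\ge1}\Xi_pq^p$, $\Xi_p\ge0$ and $\Xi(2)<\infty$. Then its expected maximum, divided by $d$, converges to
$$\inf_\varphi\frac12\Big\{\Xi'(1)\varphi(1)+\int_0^1\Big(\frac1\varphi-\Xi'\varphi'\Big)dq\Big\},$$
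the infimum being over positive, continuous, nonincreasing, concave functions on $[0,1]$. This is their formula after integration by parts, with $\varphi(q)=L-\int_0^q\alpha$ in their notation. By rotation invariance, the term $p=1$ acts as their external field.

**Proof of Theorem 2.** (i) Under (M5), the proof of (9) also applies with $S=0$ and $Y=X$. Suppose first that the measure $\nu$ defining $D$ has bounded support. On the sphere $|m|^2=\rho d$, the increments of $Y$ are those of the field above, with
$$\Xi(q)=\tfrac12\{D(2s+2\rho)-D(2s+2\rho-2\rho q)\}.$$
Substitute $x=\rho(1-q)$, $\chi(x)=\rho\varphi(q)$ and $a(x)=D'(2s+2x)$. This gives
$$V(\rho):=\lim\frac1dE\max_{|m|^2=\rho d}Y(m)=\inf_\chi\frac12\Big\{a(0)\chi(0)+\int_0^\rho\Big(a\chi'+\frac1\chi\Big)dx\Big\},\tag{17}$$
with $\chi$ positive, continuous, nondecreasing and concave.

Let $\rho<\rho'$ and $L=\psi_s(\rho')^{-1/2}$. Given $\chi$ on $[0,\rho']$, put $g=\max(\chi-L,0)$, and give the measure $dg$ an atom $g(0)$ at zero. Replacing $\chi$ by $\min(\chi,L)$ reduces the functional in (17) by at least
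$$\frac12\int_{[0,\rho']}\{a(x)-(\rho'-x)L^{-2}\}\,dg(x)\ge0.$$
We may therefore assume $\chi\le L$. Restricting $\chi$ to $[0,\rho]$ then shows that
$$V(\rho')-V(\rho)\ge\tfrac12(\rho'-\rho)\,\psi_s(\rho')^{1/2}.\tag{18}$$

For general $\nu$, truncate it to $(0,N]$. The omitted part of $Y$ is an independent field with variogram $dD_N(|u|^2/d)$. Here $D_N\downarrow0$, and near zero $D_N(r)$ is bounded by a constant times a positive power of $r$, uniformly in $N$. By Dudley's inequality, its expected supremum on $B_M$, divided by $d$, tends to zero as $N\to\infty$, uniformly in $d$. Thus $V$ exists and is the limit of its truncated versions. The same is true of $1/\psi_s(\rho)=\max_{0\le x\le\rho}(\rho-x)/a(x)$, by Dini's theorem. So (18) holds in general.

The function $1/\psi_s$ is convex, hence continuous. By (18), $\Pi(\rho)=V(\rho)-D(\rho+s)/2$ is strictly increasing on $(0,\rho_s)$. By (9), together with (11) or (M5), the supremum of the criterion $\bar\ell(\theta+m)-\ell(\theta)$ over $|m|^2=\rho d$ is $d\,\Pi(\rho)+o_p(d)$, uniformly for bounded $\rho$. This proves (i).

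(ii) The function $D'$ is the Laplace transform of a positive measure. That measure is not a point mass, since $D$ is neither linear nor bounded. For $0\le x<\rho\le v$, the Cauchy–Schwarz inequality gives
$$\frac{D'(2s+2x)}{\rho-x}\ge\frac{D'(\rho+s)^2}{(\rho-x)D'(2\rho-2x)}\ge D'(\rho+s)^2.$$
The second step uses $wD'(2w)<1$ for $w<v$, and it is strict unless $\rho=v$ and $x=0$. In that case the first step is strict, because $s\ne v$. The infimum defining $\psi_s$ is attained and is continuous in $\rho$, so $\rho_s>v$.

(iii) The infimum defining $\psi_0$ occurs at $x_0=\rho(1-H)/(2-H)$, and
$$\psi_0(\rho)=H2^{H-1}(2-H)^{2-H}(1-H)^{H-1}\rho^{H-2}.$$
By (18), $V(\rho)\ge\frac12\int_0^\rho\psi_0^{1/2}=\rho\,\psi_0(\rho)^{1/2}/H$. For the reverse inequality take
$$\chi(x)=\psi_0(\rho)^{-1/2}\min\{1,(x/x_0)^{1-H/2}\}.$$
Direct integration gives $\int_0^\rho a\chi'=\int_0^\rho1/\chi=\rho\,\psi_0(\rho)^{1/2}/H$. Insert $\chi+\epsilon$ in each truncated version of (17), and let $\epsilon\to0$ and then $N\to\infty$. This proves equality.

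Hence $2\Pi'(\rho)=\psi_0(\rho)^{1/2}-H\rho^{H-1}$, which changes sign only at $\rho_0$. So $\rho_0$ is the unique maximizer of $\Pi$, and the convergence follows. Solving for $\rho_0$, and solving $vD'(2v)=1$, gives (16). ∎

## 7. Regression with a Non-Smooth Likelihood

Ionides (2005) simulated the density $f(x)\propto\exp(-|x|^\alpha)$ with $\alpha=0.6$, where LAN holds. We take $0<\alpha<1/2$, where it fails, and consider
$$y_i=x_i^T\beta+\varepsilon_i,\qquad x_i\sim N(0,I_d),\qquad\varepsilon_i\sim f,\tag{19}$$
with all $x_i$ and $\varepsilon_i$ independent. With $Z$ standard normal and $H=\alpha+1/2$, define
$$c_\alpha=f(0)\,E|Z|^{2H}\int_{-\infty}^\infty(|z|^\alpha-|z-1|^\alpha)^2dz,\qquad r_n^2=\frac12\Big(\frac{2d}{Hc_\alpha n}\Big)^{1/H}.$$

**Theorem 3.** *In model* (19), *let $d\to\infty$ and $n/d\to\infty$. Let $\hat\beta$ maximize the average of the log likelihood over a ball of radius $r_n$, and let $\tilde\beta$ be an MLE. Then, in probability and uniformly in $\beta$,*
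$$\frac{|\hat\beta-\beta|^2}{r_n^2}\to1,\qquad\frac{|\tilde\beta-\beta|^2}{r_n^2}\to\Big\{\frac{(2-H)^{2-H}}{(4-4H)^{1-H}}\Big\}^{1/H}>1.$$
*For all estimators $T$ and all $\eta>0$, $\inf_\beta P_\beta\{|T-\beta|^2\le(1-\eta)r_n^2\}\to0$.*

Table 1. Limiting ratio of the squared error of the MLE to that of the efficient MSLE in model (19), calculated from Theorem 3.

| $\alpha$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Ratio | 1.60 | 1.51 | 1.39 | 1.24 |

**Proof.** Both estimators can be analyzed at $\beta=0$, by translation invariance. Write $\beta=\sigma\theta/\sqrt d$, where $\sigma^{2H}=d/(c_\alpha n)$. We verify the hypotheses of Theorems 1 and 2 with $D(r)=r^H$. Lemma 1(a) gives (M4), and $\sigma^2v=r_n^2$.

*Conditions* (M1)–(M3). For two coefficient vectors at distance $h$, we have $\lambda=|\varepsilon|^\alpha-|\varepsilon-u|^\alpha$ with $u\sim N(0,h^2)$. Then $|\lambda|\le|u|^\alpha$ and
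$$E(\lambda^2\mid u)=|u|^{2H}\int(|z|^\alpha-|z-1|^\alpha)^2f(uz)\,dz.$$
As $h\to0$, dominated convergence gives $E\lambda^2\sim c_\alpha h^{2H}$, while $E|\lambda|^3e^{b|\lambda|}=O(h^{2H+\alpha})$. This proves (M2), and (M1) follows from $Ee^\lambda=1$.

The affinity $Ee^{\lambda/2}$ is continuous and less than one for $h>0$. It is $1-(c_\alpha/8+o(1))h^{2H}$ near zero, and is at most $(\int\sqrt f)^2/h$. Hence
$$Ee^{\lambda/2}\le(1+h^{2H})^{-c}\qquad(h>0).\tag{20}$$
With $r=|t-\theta|^2/d$ we have $h^{2H}=dr^H/(c_\alpha n)$. The quantity $(1+x/N)^N$ increases in $N$. Replacing $N=n/d$ by the constant $1/(cH)$ therefore gives (M3).

*Condition* (M5). The increment $\zeta$ of one log likelihood term between any two points at distance $h$ satisfies $|\zeta|\le|u|^\alpha$ and $E(\zeta^2\mid x)\le C|u|^{2H}$. Thus
$$\log Ee^{b(\zeta-E\zeta)}\le Cb^2h^{2H}\qquad(|b|\le h^{-\alpha}).$$
On a ball of radius $R\ge d/n$, take $b=\pm h^{-\alpha}\{d/(nR)\}^{1/2}$, so that the sum of these bounds over the sample is at most $Cd$. Chain along $2^{-j}R$-nets, which have log cardinality $O((j+1)d)$. For the centered log likelihood $\xi$ on this ball and $0<\epsilon\le1$, this gives
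$$E\sup_{|\beta'-\beta''|\le\epsilon R}|\xi(\beta')-\xi(\beta'')|\le C(nd)^{1/2}R^H\epsilon^\alpha\log(2/\epsilon).\tag{21}$$
Taking $R$ a multiple of $\sigma$, and using (M1) for the mean, proves (M5).

*Rate of the MLE.* For $|\beta'|=h$,
$$\ell(\beta')-\ell(0)\le2\sum_i|\varepsilon_i|^\alpha-h^\alpha\inf_{|w|=1}\sum_i|x_i^Tw|^\alpha.$$
The same chaining argument, using only the bound $|u|^\alpha$ on increments, shows that the infimum is $nE|Z|^\alpha+O_p(\sqrt{nd})$. So $|\tilde\beta|\le C$ with probability tending to one. For $h\le C$, Jensen's inequality and (20) give $E\{\ell(\beta')-\ell(0)\}\le-cnh^{2H}$. Applying (21) and Markov's inequality on dyadic annuli gives
$$P(M\sigma\le|\tilde\beta|\le C)\le C\sum_{j\ge0}(d/n)^{1/2}(2^jM\sigma)^{-H}\le CM^{-H}.$$
Hence $|\tilde\beta|=O_p(\sigma)$, and Theorems 1 and 2 give the result. ∎

## 8. Discussion

For models satisfying (M1)–(M4), the advice to smooth on the scale of the estimation error takes an exact form. The kernel and the efficiency bound have the same matrix, and the MSLE coincides with the posterior mean to first order. In the non-quadratic isotropic models of Theorem 2(ii), the bandwidth affects the leading term of the error, and both too little and too much smoothing lose efficiency.

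The results have several limits. They rely on high dimension, and do not assert efficiency for a cusp when $d$ is fixed. The losses converge in probability, and we have not studied their moments or the distribution of single coordinates. The divergence is assumed known and locally translation invariant, and ties between separated maxima of $\Phi$ are excluded. Finally, the theorems concern the global maximizer of the smoothed log likelihood and give no bound on the cost of computing it.
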